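# A SHORT PROOF OF THE ZERO DUALITY GAP CRITERIA FOR CONVEX VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the criteria in Long and Mo (2020) for weak and strong zero duality gap. They concern feasible convex vector problems with a cone constraint in locally convex spaces, where the objective is ordered by a proper closed convex cone with nonempty interior. The proof rests on one elementary lemma and one application of the separation theorem. It also shows that the strong criterion needs no assumption on the dual value.

**Keywords:** *Vector optimization, Lagrange duality, characterizing set, weak infimum.*

## 1. Introduction

A basic question about a convex program is whether its value agrees with that of its Lagrange dual. In vector optimization the two values are sets, so one may ask either that they meet (*weak zero duality gap*) or that they coincide (*strong zero duality gap*). Equality under a Slater condition is proved in Löhne (2011) and Hernández *et al.* (2013). Long and Mo (2020, Theorems 1 and 2) gave a necessary and sufficient condition for each property in terms of the *characterizing set* $\mathbb H$ of the problem. They attribute the strong criterion to Dinh *et al.* (2020, Theorem 6.1) and report that it was obtained there from vector Farkas lemmas. We rely on their account of that paper.

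The problem in question is

$$(\mathrm{VP})\qquad \operatorname{WInf}\{F(x): x\in C,\ G(x)\in -S\},$$

where $F$ and $G$ take values in locally convex spaces $Y$ and $Z$, ordered by convex cones $K$ and $S$. The cone $K\ne Y$ is closed and has nonempty interior, and the problem is feasible and convex.

Our purpose is to prove both criteria more simply. Long and Mo compute the dual value with two separation arguments, each of which serves in both directions of a set equality. They also draw on earlier papers for a reformulation of the dual problem, weak duality, and several properties of weak infima. Each criterion then needs a separate argument for each implication.

We use instead the identity

$$\{y:(0_Z,y)\in\overline{\mathbb H}\}=\bigcap_{T}\overline{M_T+K},$$

where $M_T$ is the set of finite values of the Lagrangian with positive multiplier $T$. One inclusion follows from the continuity of $(z,y)\mapsto y+T(z)$, and the other from a single separation. The identity shows that the dual value, like the primal value, is the boundary of an explicit closed set. The strong criterion then says that the two closed sets are equal, and the weak criterion says that they agree on a line. Apart from elementary topology, the separation theorem is the only result used without proof.

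The criteria and the formula for the dual value are due to the authors cited above, and our tools are also known. Describing weak infima through the sets $\overline{M+K}$ goes back to Nieuwenhuis (1980) and Tanino (1992). Treating a supremum as an intersection of such sets belongs to the lattice approach of Löhne (2011) and Hamel and Löhne (2014). The rank-one multiplier is standard and appears in both Hernández *et al.* (2013) and Long and Mo (2020). What this paper adds is the shorter argument, together with the removal of the hypothesis $\operatorname{val}(\mathrm{VP}^*)\neq\{-\infty_Y\}$ from the strong criterion.

Section 2 contains the definitions and the lemma. The two values are computed in Section 3, and the criteria are deduced in Section 4. Section 5 specializes to linear programs.

## 2. Preliminaries

Throughout, $X,Y,Z$ are real locally convex Hausdorff spaces, and cones contain the origin. We write $\overline U$ and $\operatorname{int}U$ for closure and interior. We need the separation theorem in the following form (Rudin, 1991, Theorem 3.4(b)): *if $B$ is a nonempty closed convex subset of a real locally convex space and $a\notin B$, then some continuous linear functional $f$ satisfies $f(a)<\inf_B f$.*

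Fix a closed convex cone $K\subsetneq Y$ with nonempty interior. Then $K+\operatorname{int}K=\operatorname{int}K$. Moreover, if $y\in Y$ and $k\in\operatorname{int}K$, then

$$y+tk\in\operatorname{int}K\quad\text{for all large }t,\tag{1}$$

because $k+y/t\to k$.

For $u,v\in Y$, we say that $u$ is *below* $v$, and $v$ is *above* $u$, if $v-u\in\operatorname{int}K$. This strict order extends to $Y^\bullet:=Y\cup\{\pm\infty_Y\}$ by placing $-\infty_Y$ below, and $+\infty_Y$ above, every other element. For $\emptyset\ne M\subset Y^\bullet$ and $w\in Y^\bullet$, the *weak infimum* and *weak supremum* are defined as follows.

- $w\in\operatorname{WInf}M$ if $w$ is above no element of $M$, while everything above $w$ is above some element of $M$.
- $w\in\operatorname{WSup}M$ if $w$ is below no element of $M$, while everything below $w$ is below some element of $M$.

For a nonempty closed set $U\subset Y$, put

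$$\partial U:=\begin{cases}U\setminus\operatorname{int}U,& U\neq Y,\\ \{-\infty_Y\},& U=Y.\end{cases}$$

Thus $\partial U$ is the usual boundary, except when $U=Y$.

The facts in the next lemma are essentially known; compare Löhne (2011, Corollary 1.48) and Dinh and Long (2021, Remark 2.1). Cutting by a line, as in (iii), is the idea behind the scalarization of Gerth and Weidner (1990) and Lemma 2 of Long and Mo (2020). We give a full proof.

**Lemma 1.** *Let $\emptyset\ne M\subset Y$ and $U:=\overline{M+K}$. Let $\ell:=y_0+\mathbb Rk_0$, where $y_0\in Y$ and $k_0\in\operatorname{int}K$. Then:*

(i) $\operatorname{int}U=U+\operatorname{int}K=M+\operatorname{int}K$.

(ii) $\operatorname{WInf}M=\partial U$.

(iii) $\overline{(M+K)\cap\ell}=U\cap\ell$. *If $U\ne Y$, then $\ell$ contains exactly one point $w$ of $\partial U$, and $U\cap\ell=w+\mathbb R_+k_0$.*

(iv) *A point $y\in Y$ is below some element of $\partial U$ if and only if $y\notin U$.*

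*Proof.* (i) We check the chain
$$U+\operatorname{int}K\subset M+\operatorname{int}K\subset\operatorname{int}U\subset U+\operatorname{int}K.$$
If $u\in U$ and $k\in\operatorname{int}K$, the neighborhood $u+k-\operatorname{int}K$ of $u$ meets $M+K$. This gives the first inclusion. The second holds because $M+\operatorname{int}K$ is an open subset of $U$. For the third, if $y\in\operatorname{int}U$, then $y-tk_0\in U$ for small $t>0$.

(ii) By (i), the elements lying above some element of $M$ are $+\infty_Y$ and the points of $\operatorname{int}U$. Hence $+\infty_Y\notin\operatorname{WInf}M$, and $-\infty_Y\in\operatorname{WInf}M$ exactly when $U=Y$. A point $y\in Y$ belongs to $\operatorname{WInf}M$ exactly when $y\notin\operatorname{int}U$ and $y+\operatorname{int}K\subset\operatorname{int}U$. This inclusion follows from $y\in U$ by (i). Conversely, it implies $y\in U$, since $y+tk_0\to y$ as $t\downarrow0$.

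(iii) The set $U\cap\ell$ is closed and contains $(M+K)\cap\ell$. Each $y\in U\cap\ell$ is the limit, as $t\downarrow0$, of the points $y+tk_0$, which lie in $(M+K)\cap\ell$ by (i). This proves the first claim.

Suppose that $U\ne Y$, and choose $a\in U$ and $b\in Y\setminus U$. By (1), for all large $t$ the point $y_0+tk_0$ is above $a$ and the point $y_0-tk_0$ is below $b$. By (i), the former is in $U$ and the latter is not. So the closed set $\{t\in\mathbb R:y_0+tk_0\in U\}$ has a least element $t_0$. The points $y_0+tk_0$ lie outside $U$ for $t<t_0$, and in $\operatorname{int}U$ for $t>t_0$ by (i). Thus $w:=y_0+t_0k_0$ has the required properties.

(iv) If $y\in U$, every point of $Y$ above $y$ lies in $\operatorname{int}U$, so no element of $\partial U$ is above $y$. If $y\notin U$, apply (iii) with $y_0=y$. Then $t_0>0$, so $w$ is above $y$. □

## 3. The vector problem and its dual problem

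Let $S\subset Z$ be a convex cone and let $C\subset X$. Let $F:X\to Y\cup\{+\infty_Y\}$ and $G:X\to Z\cup\{+\infty_Z\}$, and let $D$ be the set of points of $C$ at which both are finite. In Sections 3 and 4 we make the feasibility and convexity assumptions of Long and Mo (2020):

**(A1)** The set $M_P:=\{F(x):x\in D,\ G(x)\in-S\}$ is nonempty.

**(A2)** $C$ is convex, $F$ is $K$-convex and $G$ is $S$-convex. The last two conditions mean that the epigraphs $\{(x,y)\in X\times Y:y\in F(x)+K\}$ and $\{(x,z)\in X\times Z:z\in G(x)+S\}$ are convex.

Let $\mathcal L_+$ be the set of continuous linear maps $T:Z\to Y$ with $T(S)\subset K$. For $T\in\mathcal L_+$, put
$$M_T:=\{F(x)+T(G(x)):x\in D\},\qquad U_T:=\overline{M_T+K}.$$
The values of (VP) and of its *Lagrange dual problem* $(\mathrm{VP}^*)$ are
$$\operatorname{val}(\mathrm{VP}):=\operatorname{WInf}M_P,\qquad \operatorname{val}(\mathrm{VP}^*):=\operatorname{WSup}\bigcup_{T\in\mathcal L_+}\operatorname{WInf}M_T.$$
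Letting $x$ range over $C$ instead of $D$ gives the same values. It can only add $+\infty_Y$ to the nonempty sets $M_P$ and $M_T$, and nothing is above $+\infty_Y$.

The *characterizing set* is
$$\mathbb H:=\bigcup_{x\in D}(G(x)+S)\times(F(x)+K).$$
It is convex, being a projection of the set of triples $(x,z,y)\in C\times Z\times Y$ with $z\in G(x)+S$ and $y\in F(x)+K$, which is convex by (A2). Both $\mathbb H$ and $\overline{\mathbb H}$ are stable under addition of elements of $S\times K$. Define
$$\mathbb E_1:=\{y\in Y:(0_Z,y)\in\mathbb H\},\qquad \mathbb E_2:=\{y\in Y:(0_Z,y)\in\overline{\mathbb H}\}.$$
Directly from these definitions and (A1),
$$\emptyset\ne\mathbb E_1=M_P+K,\qquad \overline{\mathbb E_1}\subset\mathbb E_2=\overline{\mathbb E_2+K}.$$
So Lemma 1 applies to each of $\overline{\mathbb E_1}$, $\mathbb E_2$ and $U_T$, with $M=M_P$, $\mathbb E_2$ and $M_T$ respectively.

**Proposition 1.** *Under* (A1) *and* (A2), $\ \mathbb E_2=\bigcap_{T\in\mathcal L_+}U_T$.

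*Proof.* $[\subset]$ Let $T\in\mathcal L_+$. The continuous map $(z,y)\mapsto y+T(z)$ sends $\mathbb H$ into $M_T+K$, hence $\overline{\mathbb H}$ into $U_T$. It sends $(0_Z,y)$ to $y$, so $\mathbb E_2\subset U_T$.

$[\supset]$ Let $\bar y\in Y\setminus\mathbb E_2$. Separating $(0_Z,\bar y)$ from $\overline{\mathbb H}$ gives $z^*\in Z^*$, $y^*\in Y^*$ and $\alpha\in\mathbb R$ with
$$\langle y^*,\bar y\rangle<\alpha\le\langle z^*,z\rangle+\langle y^*,y\rangle\qquad\text{for all }(z,y)\in\mathbb H.\tag{2}$$
A linear functional bounded below on a translate of a cone is nonnegative on that cone. As $\mathbb H$ contains a translate of $S\times K$, we get $z^*\ge0$ on $S$ and $y^*\ge0$ on $K$. Taking $z=0_Z$ and $y\in\mathbb E_1$ in (2) shows that $y^*\ne0$. Since $K$ has interior points, $y^*$ does not vanish identically on $K$, so there is $e\in K$ with $\langle y^*,e\rangle=1$.

Put $T(z):=\langle z^*,z\rangle e$. Then $T\in\mathcal L_+$, and for $x\in D$ and $k\in K$, (2) gives
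$$\langle y^*,F(x)+T(G(x))+k\rangle=\langle z^*,G(x)\rangle+\langle y^*,F(x)+k\rangle\ge\alpha .$$
Hence $y^*\ge\alpha$ on $U_T$, and $\bar y\notin U_T$. □

In view of Lemma 1(ii), the next statement is equivalent to Propositions 4 and 5 of Long and Mo (2020).

**Proposition 2.** *Under* (A1) *and* (A2), $\ \operatorname{val}(\mathrm{VP})=\partial\overline{\mathbb E_1}$ *and* $\operatorname{val}(\mathrm{VP}^*)=\partial\mathbb E_2$.

*Proof.* Lemma 1(ii) gives the first formula. It also gives $\operatorname{val}(\mathrm{VP}^*)=\operatorname{WSup}N$, where $N:=\bigcup_{T\in\mathcal L_+}\partial U_T$.

If $\mathbb E_2=Y$, then every $U_T$ equals $Y$ by Proposition 1. Thus $N=\{-\infty_Y\}$ and $\operatorname{WSup}N=\{-\infty_Y\}=\partial\mathbb E_2$.

Suppose that $\mathbb E_2\ne Y$. By Lemma 1(iv) and Proposition 1, the points of $Y$ lying below some element of $N$ form the set
$$\bigcup_{T\in\mathcal L_+}(Y\setminus U_T)=Y\setminus\mathbb E_2 .$$
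This set is nonempty, so $-\infty_Y$ is also below an element of $N$, and $-\infty_Y\notin\operatorname{WSup}N$. It is not all of $Y$, so $+\infty_Y\notin\operatorname{WSup}N$. By definition, a point $y\in Y$ is then in $\operatorname{WSup}N$ exactly when $y\in\mathbb E_2$ and $y-\operatorname{int}K$ misses $\mathbb E_2$. Therefore, by Lemma 1(i),
$$\operatorname{WSup}N=\mathbb E_2\setminus(\mathbb E_2+\operatorname{int}K)=\partial\mathbb E_2 .\qquad\square$$

## 4. Zero duality gap for the vector problem

**Definition 1** (Long and Mo, 2020)**.** The problem (VP) has a *weak zero duality gap* if the sets $\operatorname{val}(\mathrm{VP})$ and $\operatorname{val}(\mathrm{VP}^*)$ intersect. It has a *strong zero duality gap* if they are equal.

**Theorem 1.** *Under* (A1) *and* (A2), *the problem* (VP) *has a weak zero duality gap if and only if there are $y_0\in Y$ and $k_0\in\operatorname{int}K$ such that*
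$$\overline{\mathbb H\cap[\{0_Z\}\times(y_0+\mathbb Rk_0)]}=\overline{\mathbb H}\cap[\{0_Z\}\times(y_0+\mathbb Rk_0)].\tag{3}$$

*Proof.* Let $y_0\in Y$, $k_0\in\operatorname{int}K$ and $\ell:=y_0+\mathbb Rk_0$. The two sides of (3) are $\{0_Z\}\times\overline{\mathbb E_1\cap\ell}$ and $\{0_Z\}\times(\mathbb E_2\cap\ell)$. By Lemma 1(iii), condition (3) is therefore equivalent to
$$\overline{\mathbb E_1}\cap\ell=\mathbb E_2\cap\ell.\tag{4}$$
By Proposition 2, a weak zero duality gap means that $\partial\overline{\mathbb E_1}$ meets $\partial\mathbb E_2$.

*Case 1: $\mathbb E_2\ne Y$.* Then $\overline{\mathbb E_1}\ne Y$ as well. By Lemma 1(iii), the two sides of (4) are half-lines in the direction $k_0$. They start at the unique points where $\ell$ meets $\partial\overline{\mathbb E_1}$ and $\partial\mathbb E_2$, respectively. So (4) holds exactly when $\ell$ passes through a point of $\partial\overline{\mathbb E_1}\cap\partial\mathbb E_2$. Such a line exists if and only if this subset of $Y$ is nonempty.

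*Case 2: $\mathbb E_2=Y$.* Now (4) says that $\ell\subset\overline{\mathbb E_1}$, which by Lemma 1(iii) is equivalent to $\overline{\mathbb E_1}=Y$. This is also the condition for $\partial\overline{\mathbb E_1}$ to meet $\partial\mathbb E_2=\{-\infty_Y\}$. □

**Theorem 2.** *Under* (A1) *and* (A2), *the problem* (VP) *has a strong zero duality gap if and only if*
$$(CQ)\qquad\overline{\mathbb H\cap(\{0_Z\}\times Y)}=\overline{\mathbb H}\cap(\{0_Z\}\times Y).$$

*Proof.* Condition $(CQ)$ says that $\overline{\mathbb E_1}=\mathbb E_2$. By Proposition 2, a strong zero duality gap says that $\partial\overline{\mathbb E_1}=\partial\mathbb E_2$. These are equivalent, because Lemma 1(iv) recovers $U$ from $\partial U$. □

**Remark 1.** Theorem 1 is Theorem 1 of Long and Mo (2020). Theorem 2 is their Theorem 2 without the hypothesis $\operatorname{val}(\mathrm{VP}^*)\ne\{-\infty_Y\}$. Their Theorem 3, that $\mathbb E_1=\mathbb E_2$ suffices for a strong zero duality gap, follows because $\mathbb E_2$ is closed.

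The two criteria differ, as the following example shows.

**Example 1.** Take $X=Z=\mathbb R$, $C=S=\mathbb R_+$, $Y=\mathbb R^2$, $K=\mathbb R^2_+$ and $G(x)=x$. Let $F(0)=(1,0)$, $F(x)=(0,0)$ for $x>0$, and $F(x)=+\infty_Y$ for $x<0$. Then (A1) and (A2) hold, and
$$\overline{\mathbb H}=\mathbb R_+\times K,\qquad\mathbb E_1=(1,0)+K,\qquad\mathbb E_2=K.$$
The two values are the boundaries of these quadrants. They are distinct and meet in $[1,+\infty)\times\{0\}$. Thus $(CQ)$ fails, while (3) holds precisely when $y_0+\mathbb Rk_0$ meets this half-line.

## 5. A special case: Linear programs

Let $c\in X^*$, $\omega\in Z$, and let $A:X\to Z$ be continuous and linear. Write $S^+$ for the set of $\lambda\in Z^*$ that are nonnegative on $S$, and consider
$$(\mathrm{LP})\quad\inf\{\langle c,x\rangle:Ax-\omega\in-S\},\qquad(\mathrm{LD})\quad\sup\{-\langle\lambda,\omega\rangle:\lambda\in S^+,\ \lambda\circ A=-c\},$$
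with $\sup\emptyset=-\infty$. The characterizing set is
$$\mathbb H_L:=\{(Ax-\omega,\langle c,x\rangle):x\in X\}+S\times\mathbb R_+.$$
Theorem 2 yields the following criterion, whether or not (LD) is feasible; compare Khanh *et al.* (2019, Theorem 4.3) and Long and Mo (2020, Corollary 3).

**Corollary 1.** *If* (LP) *is feasible, then $\inf(\mathrm{LP})=\sup(\mathrm{LD})$ if and only if*
$$\overline{\mathbb H_L\cap(\{0_Z\}\times\mathbb R)}=\overline{\mathbb H_L}\cap(\{0_Z\}\times\mathbb R).$$

*Proof.* Take $Y=\mathbb R$, $K=\mathbb R_+$, $C=X$, $F=c$ and $G(x)=Ax-\omega$. Then (A1) and (A2) hold, $\mathcal L_+=S^+$, and weak infima and suprema reduce to the ordinary ones. For $\lambda\in S^+$, the infimum of $M_\lambda$ is $-\langle\lambda,\omega\rangle$ if $\lambda\circ A=-c$, and $-\infty$ otherwise. So the two values are $\{\inf(\mathrm{LP})\}$ and $\{\sup(\mathrm{LD})\}$, and Theorem 2 applies. □
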